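# Robustness of Two-Layer Random Features Networks beyond Proportional Width and Quadratic Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the robustness, measured by the mean squared input gradient, of a two-layer network whose hidden layer is random and whose output layer is fitted on infinite Gaussian data. Dohmatob and Bietti computed this quantity for quadratic targets and widths proportional to the dimension. Our formula holds for every square-integrable target and every weight covariance of diverging effective rank. The width may be any power of that rank for a non-polynomial activation, and stretched-exponential for ReLU. We obtain the exact correction to their tradeoff between approximation and robustness, and a sharp criterion for the network to be both less accurate and less robust than its teacher. ReLU meets this criterion. With fixed ridge and gradient penalties, we also prove a formula whose error vanishes as the width grows, uniformly in the dimension, the covariance and the target.

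## 1 Introduction

Small changes to the input of a neural network can change its output considerably (Szegedy et al., 2013). Part of this sensitivity is required by the function being learned, and part is an artifact of the model. The two can be separated in the infinite-data limit, where overfitting plays no role.

Dohmatob and Bietti (2022) study this limit in the setting of Ghorbani et al. (2019). Their main result, in their Section 5.3, is a formula for the Dirichlet energy of the random features (RF) model. It assumes that the target is quadratic, that the width $m$ is proportional to the dimension $d$, and that the weight covariance has eigenvalues $O(1/d)$. When $m/d$ is then sent to infinity, the normalized test error and the normalized energy add up to one. In particular, the network is then at least as robust as the target.

At these widths the network learns only one direction in the space of quadratic forms. In this paper, we follow it through the widths at which it learns the rest, and we allow any target.

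**Main contributions.** Theorem 1 extends the formula of Dohmatob and Bietti in all three respects. It shows that the energy of the fitted network is
$$\mathfrak S(\bar f)^2+\nu v.$$
Here $\bar f$ is a deterministic shrinkage of the target, $v$ is the variance caused by the random weights, and $\nu$ is the mean Hermite degree of that fluctuation.

Theorems 2 and 3 evaluate the formula for polynomial targets of degree $\ell$. The normalized error and energy add up to $1+(\nu/\ell-1)v$, and the correction can reverse the comparison with the teacher. For example, a ReLU network of width about $0.77d^2$, fitted to a traceless quadratic form, has relative error $1/6$ and $18.5\%$ *more* energy than the target.

Theorem 4 treats training with a gradient penalty. It gives the optimal tradeoff over all output weights. With a ridge penalty as well, it needs no relation between $m$ and $d$.

## 2 Related work

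Bubeck and Sellke (2021), Dohmatob (2021) and Bombari et al. (2023) bound the sensitivity of networks that fit noisy labels. Their results concern orders of magnitude, whereas we compute exact limits in a noiseless problem.

Hassani and Javanmard (2022) and Wang and Bento (2022) obtain exact asymptotics for the adversarial risk and for a sensitivity measure of RF models. Fisher et al. (2025) predict errors in Sobolev norm by the replica method. These works allow finite samples, but the width is proportional to the dimension.

Ghorbani et al. (2021) and Hu et al. (2024) compute test errors on the sphere at polynomial widths. Cheng and Montanari (2024), Misiakiewicz and Saeed (2024) and Defilippis et al. (2024) prove dimension-free formulas for test errors under concentration assumptions on the eigenfunctions. The test error expression in Theorem 1 is the "approximation limit" of Defilippis et al., and we do not claim it as new.

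Oliveira and Paquette (2026) derive a bias–variance expression of the same shape as ours for bounded spectral filters of the feature covariance. Its validity for the network is an assumption in their work. The Dirichlet form is unbounded and need not commute with that covariance. We prove our formula for the network itself, without regularization.

Malzahn and Opper (2001) introduced input-dependent self-consistent equations, of the kind used in Theorem 4(B), as a replica approximation for Gaussian process regression. Our proofs use the leave-one-out method (Silverstein and Bai, 1995), concentration of measure as in Louart et al. (2018), and differentiation of resolvent limits as in Dobriban and Wager (2018). The idea that high Hermite degrees act as an implicit ridge appears in Ghorbani et al. (2021).

## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(N(0,I_d))$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$. For $S\subseteq[d]$, let $x^S=\prod_{i\in S}x_i$.

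**Hermite coefficients.** Let $\Pi_k$ be the projection of $L^2$ onto the span of the Hermite polynomials of total degree $k$. For an activation $\sigma$ and $G\sim N(0,1)$, put
$$\lambda_k=\mathbb E[\sigma(G)\mathrm{He}_k(G)],\qquad a_k=\lambda_k^2/k!.$$

**Asymptotics.** The activation is fixed. The dimension, width, covariance and target vary along a deterministic sequence. The symbol $o_{\mathbb P}(1)$ refers to the randomness of the hidden weights. Positive constants $c,C$ may change from line to line.

### 3.2 Ground truth and two-layer network

The target is any $f_\star\in L^2$, scaled so that $\|f_\star\|=1$. Let $\phi_w(x)=\sigma(w^\top x)$, and draw $w_1,\dots,w_m$ independently from $N(0,\Gamma)$. The RF model $f_{\rm RF}$ is the orthogonal projection of $f_\star$ onto the span of $\phi_{w_1},\dots,\phi_{w_m}$.

### 3.3 Metrics for test error and robustness

We use the metrics of Dohmatob and Bietti:
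$$\varepsilon_{\rm test}(f)=\|f-f_\star\|^2,\qquad \mathfrak S(f)^2=\mathbb E|\nabla f(x)|^2=\sum_k k\|\Pi_kf\|^2 .$$
If $0<\mathfrak S(f_\star)<\infty$, we set $\varepsilon_{\rm rob}(f)=\mathfrak S(f)^2/\mathfrak S(f_\star)^2$. Thus $\varepsilon_{\rm rob}(f)>1$ means that $f$ is less robust than the target.

## 4 Results for the random features (RF) model

### 4.1 Assumptions and key quantities

**Condition 1.** The activation is locally absolutely continuous, and $\sigma(u)^2+\sigma'(u)^2\le c_0e^{c_1u^2/2}$ almost everywhere, for some $c_0>0$ and $0<c_1<1$.

Dohmatob and Bietti impose a growth bound on $\sigma$ alone. The version above ensures that the Gaussian norms of $\sigma$ and $\sigma'$, both of which enter their formula, are finite.

**Condition 2.** We have $\operatorname{tr}\Gamma=1$. The width $m$ and the effective rank $r=1/\|\Gamma\|_{op}$ tend to infinity.

**Condition 3.** One of the following holds.

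(A) There are fixed $D\ge1$ and $\eta>0$ with $\lambda_D\ne0$ and $m\le r^{D-\eta}$.

(B) The activation is ReLU plus a constant, and $m\le\exp(r^{c_*})$. Here $c_*\in(0,1/3]$ is an absolute constant chosen in Appendix B.1.

For a non-polynomial activation, (A) allows every polynomial width.

Under Condition 1, $\phi_w$ may fail to lie in $L^2$ when $|w|$ is large. We therefore fix $R>1$ with $c_1R^2<1$ and clip the weights:
$$w=\tilde w\min(1,R/|\tilde w|),\qquad \tilde w=\Gamma^{1/2}\xi,\quad \xi\sim N(0,I_d).$$
Under Conditions 2 and 3, with probability tending to one no weight is clipped. Hence the results under these conditions also hold for the unclipped network.

**Definition.** Let $\Sigma=\mathbb E_w[\phi_w\otimes\phi_w]$, an operator on $L^2$. Let $t>0$ solve
$$\operatorname{tr}\big[t\Sigma(I+t\Sigma)^{-1}\big]=m, \tag{1}$$
and define
$$Q=(I+t\Sigma)^{-1},\quad \bar f=(I-Q)f_\star,\quad v=\langle\bar f,f_\star-\bar f\rangle,\quad \nu=\frac{\mathbb E_w\,\mathfrak S(Q\phi_w)^2}{\mathbb E_w\|Q\phi_w\|^2}.$$
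These objects are deterministic, and $0\le v\le1/4$. The proofs show that (1) has a unique solution for large $r$, and that $\nu$ and $\mathfrak S(\bar f)$ are finite.

### 4.2 Analysis of robustness for an arbitrary target

**Theorem 1.** *Assume Conditions 1–3.*

*(A) For every sequence of targets,*
$$\mathfrak S(f_{\rm RF})^2=\mathfrak S(\bar f)^2+\nu v+o_{\mathbb P}(1),\qquad \varepsilon_{\rm test}(f_{\rm RF})=\langle f_\star,Qf_\star\rangle+o_{\mathbb P}(1).$$

*(B) Suppose Condition 3(A) holds. Let $\gamma_1,\dots,\gamma_d$ be the eigenvalues of $\Gamma$, and put $\pi_S=\lambda_{|S|}^2\gamma^S$ for $S\subseteq[d]$. Define $t_\circ$ and $\nu_\circ$ by*
$$\sum_S\frac{t_\circ\pi_S}{1+t_\circ\pi_S}=m,\qquad \nu_\circ=\frac{\sum_S|S|\,\pi_S(1+t_\circ\pi_S)^{-2}}{\sum_S\pi_S(1+t_\circ\pi_S)^{-2}}. \tag{2}$$
*Then $t\asymp m$, $t/t_\circ\to1$, and $\nu=\nu_\circ+o(1)=O(1)$.*

The proof also gives $\|f_{\rm RF}-\bar f\|^2=v+o_{\mathbb P}(1)$. Each unit of this variance costs one unit of test error and $\nu$ units of energy. The factor $\nu$ does not depend on the target.

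### 4.3 The case of quadratic targets

Let $f_\star(x)=x^\top Bx-\operatorname{tr}B$ with $B$ symmetric, and let $\alpha=\operatorname{tr}(B\Gamma)/(\|B\|_F\|\Gamma\|_F)$. With $t_2=\lambda_2^2t$, define a positive semidefinite map on symmetric matrices by
$$\mathcal M(Z)=t_2\,\Gamma Z\Gamma+\frac{t_2}{2}\operatorname{tr}(Z\Gamma)\,\Gamma-\frac{t_2^2\operatorname{tr}(Z\Gamma^2)}{2+t_2\|\Gamma\|_F^2}\,\Gamma^2 .$$
Put $\bar B=\mathcal M(I+\mathcal M)^{-1}B$.

**Theorem 2.** *Assume Conditions 1, 2 and 3(A), with $\lambda_0=0$, $\lambda_2\neq0$ and $\|\Gamma\|_{op}=O(1/d)$. The following identities hold up to $o_{\mathbb P}(1)$.*

*(A) We have $v=\operatorname{tr}(\bar B(B-\bar B))/\|B\|_F^2$, and*
$$\varepsilon_{\rm test}(f_{\rm RF})=1-\frac{\operatorname{tr}(B\bar B)}{\|B\|_F^2},\qquad \varepsilon_{\rm rob}(f_{\rm RF})=\frac{\|\bar B\|_F^2}{\|B\|_F^2}+\frac{\nu v}2 .$$

*(B) If $m=o(d^2)$ and $s=t_2\|\Gamma\|_F^2/(2+t_2\|\Gamma\|_F^2)$, then*
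$$\varepsilon_{\rm test}(f_{\rm RF})=1-\alpha^2s,\qquad \varepsilon_{\rm rob}(f_{\rm RF})=\alpha^2\Big(s^2+\frac\nu2s(1-s)\Big).$$
*For $d\ll m\ll d^2$, these values are $1-\alpha^2$ and $\alpha^2$.*

*(C) If $m\gg d^2$ and $\Gamma\succeq cI_d/d$, they are $0$ and $1$.*

The formula of Dohmatob and Bietti is the case $m\asymp d$ of part (B); see Appendix B.3.

**Tradeoff between approximation and robustness.** Adding the formulas in part (A) gives, with $\ell=2$,
$$\varepsilon_{\rm test}(f_{\rm RF})+\varepsilon_{\rm rob}(f_{\rm RF})=1+\Big(\frac\nu\ell-1\Big)v+o_{\mathbb P}(1). \tag{3}$$
The sum tends to one exactly when $(\nu-\ell)v\to0$. This holds throughout $d\ll m\ll d^2$. In general it fails at $m\asymp d$ and at $m\asymp d^2$.

### 4.4 When the network is less robust than its teacher

**Theorem 3.** *Assume Conditions 1, 2 and 3(A). Let $f_\star$ be a homogeneous polynomial of fixed degree $\ell\ge1$, and suppose $\lambda_\ell\ne0$.*

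*(A) Suppose $f_\star=\sum_{|S|=\ell}f_Sx^S$ in an eigenbasis of $\Gamma$. Then (3) holds, and in Theorem 1 one may replace $\bar f$ by $\sum_S\frac{t\pi_S}{1+t\pi_S}f_Sx^S$.*

*(B) Suppose $f_\star$ is harmonic, $\Gamma=I_d/d$, and $\ell!\,m/d^\ell\to\theta\in(0,\infty)$. Put*
$$\zeta=\frac{\sum_{k>\ell}a_k}{a_\ell},\qquad \bar k=\frac{\sum_{k>\ell}ka_k}{\sum_{k>\ell}a_k},$$
*and let $s\in(0,1)$ solve $\theta=s+\zeta s/(1-s)$. Then, in probability,*
$$\varepsilon_{\rm test}(f_{\rm RF})\to1-s,\qquad \varepsilon_{\rm rob}(f_{\rm RF})\to s+\frac{\bar k-\ell}{\ell}\cdot\frac{\zeta s(1-s)}{\zeta+(1-s)^2}. \tag{4}$$

*(C) If $\bar k\le2\ell$, the second limit is below one for every $\theta$. If $\bar k>2\ell$, it exceeds one for all $\theta$ above a finite threshold. For ReLU and every even $\ell$, we have $\bar k\ge2\ell+3$.*

**The case of ReLU.** For $\ell=2$, we have $\zeta=\pi-3$ and $\bar k=(\pi-2)/(\pi-3)$, so
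$$\varepsilon_{\rm rob}(f_{\rm RF})\to s+\frac{(4-\pi)\,s(1-s)}{2\,(\pi-3+(1-s)^2)} .$$
Taking $s=5/6$ gives $\theta\approx1.54$ and a limit of about $1.185$. This is the example from the introduction.

## 5 Results for gradient-penalized training

For $\lambda,\mu\ge0$, let $f_{\lambda,\mu}=\sum_jz_j\phi_{w_j}$ minimize
$$\varepsilon_{\rm test}(f)+\mu\,\mathfrak S(f)^2+\lambda|z|^2 .$$
Then $f_{0,0}=f_{\rm RF}$. By convexity, the models $f_{0,\mu}$ trace the Pareto frontier of test error and energy over all output weights, apart from its zero-energy endpoint.

Let $H_\mu$ be the Hilbert space with norm $\|f\|_\mu^2=\|f\|^2+\mu\mathfrak S(f)^2$, where $H_0=L^2$. Put $g=\sum_k(1+\mu k)^{-1}\Pi_kf_\star$. Then $\|g\|_\mu\le1$ and $\langle f,g\rangle_\mu=\langle f,f_\star\rangle$. Up to a constant, the objective is therefore $\|f-g\|_\mu^2+\lambda|z|^2$. In this section, tensor products and traces are taken in $H_\mu$.

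To cover all widths, we replace the scalar $t$ by a function of $\xi$. Write $\phi=\phi_{w(\xi)}$, and let primes denote an independent copy. For $\lambda>0$, consider
$$h=\lambda+\langle\phi,Q_h\phi\rangle_\mu,\qquad Q_h=\big(I+m\,\mathbb E[\phi\otimes\phi/h]\big)^{-1}, \tag{5}$$
$$h^2p=m\langle\phi,Q_hg\rangle_\mu^2+m\,\mathbb E_{\xi'}\big[\langle\phi,Q_h\phi'\rangle_\mu^2\,p(\xi')\big]. \tag{6}$$
These equations have unique bounded continuous solutions $h\ge\lambda$ and $p\ge0$ (Appendix A.3).

**Theorem 4.** *Assume Condition 1.*

*(A) Assume Conditions 2 and 3, and fix $\mu\ge0$. Define $\Sigma,t,Q$ in $H_\mu$ as in Section 4.1. Put $\bar f=(I-Q)g$ and $q=\langle\bar f,g-\bar f\rangle_\mu/\mathbb E\|Q\phi\|_\mu^2$. Then, up to $o_{\mathbb P}(1)$,*
$$\varepsilon_{\rm test}(f_{0,\mu})=\varepsilon_{\rm test}(\bar f)+q\,\mathbb E\|Q\phi\|^2,\qquad \mathfrak S(f_{0,\mu})^2=\mathfrak S(\bar f)^2+q\,\mathbb E\,\mathfrak S(Q\phi)^2 .$$

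*(B) Fix $\lambda,\mu>0$. Let $d\ge1$, $m\ge3$ and $r\ge1$ be arbitrary. Let the weights be independent copies of $w(\xi)$, where $w$ is any $r^{-1/2}$-Lipschitz map into the ball of radius $R$. With $\bar f=(I-Q_h)g$, both*
$$\mathbb E\Big|\varepsilon_{\rm test}(f_{\lambda,\mu})-\varepsilon_{\rm test}(\bar f)-\mathbb E[p\,\|Q_h\phi\|^2]\Big|\quad\text{and}\quad\mathbb E\Big|\mathfrak S(f_{\lambda,\mu})^2-\mathfrak S(\bar f)^2-\mathbb E[p\,\mathfrak S(Q_h\phi)^2]\Big|$$
*are at most*
$$C\Big(\omega\big((r\log m)^{-1/2}\big)+m^{-1/12}\Big)^{1/2}.$$
*Here $C$ depends only on $\sigma,R,\lambda,\mu$. The nondecreasing function $\omega$ depends only on $\sigma,R$, and $\omega(0+)=0$. For ReLU, $\omega(y)\le C\sqrt y$.*

Part (B) covers clipped Gaussian weights with any covariance of trace one, as well as uniform weights on $[-d^{-1/2},d^{-1/2}]^d$. The dimension may be fixed, or much larger than $m$.

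Some regularity of the weight distribution is necessary. Suppose the weights are uniform on the coordinate vectors, with $m=d$, $\sigma(u)=u$ and $f_\star=x_1$. Then $f_{\lambda,\mu}=Nx_1/((1+\mu)N+\lambda)$ with $N$ asymptotically Poisson, so the energy does not concentrate.

## 6 Concluding remarks

The energy of an RF model is that of a shrunken target plus that of a fluctuation due to the random weights. For the polynomial targets above, error and energy trade one for one only when this fluctuation vanishes or has the same mean degree as the target.

Our error bounds are additive and their rates are not optimized. Without a ridge penalty, we go beyond polynomial widths only for ReLU. Finite samples and trained hidden layers are not treated.

# Appendix

## A Technical proofs

We use the Efron–Stein inequality and the standard Gaussian inequalities (Poincaré, log-Sobolev, Lipschitz concentration and hypercontractivity).

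### A.1 Regularity of the features

Write $\mathfrak S_{>K}(f)^2=\sum_{k>K}k\|\Pi_kf\|^2$.

**Lemma 5.** *Under Condition 1, there are $M<\infty$, a nondecreasing $\omega$ with $\omega(0+)=0$, and numbers $\beta_K\to0$, depending only on $\sigma$ and $R$, with the following property. For all $d$, all $|w|,|w'|\le R$ and all $y>0$,*
$$\|\phi_w\|_{H_1}\le M,\qquad \|\phi_w-\phi_{w'}\|_{H_1}\le\omega(y)\Big(1+\frac{|w-w'|}{y}\Big),\qquad \mathfrak S_{>K}(\phi_w)^2\le\beta_K .$$
*For ReLU plus a constant, one can take $\omega(y)=C\sqrt y$ and $\beta_K=CK^{-1/2}$.*

*Proof.* By rotation invariance we may take $d=2$. Both $\sigma$ and $\sigma'$ lie in $L^2(N(0,R^2))$. For $F$ in this space and $0<|w|\le R$, comparing densities gives
$$\|F(w^\top x)\|^2\le (R/|w|)\,\mathbb EF(RG)^2.$$
Approximating $F$ by continuous compactly supported functions shows that $w\mapsto\phi_w\in H_1$ is continuous away from $0$. Continuity at $0$ follows from dominated convergence and $\mathfrak S(\phi_w)\le C|w|$.

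The image of the disc is therefore compact, which gives $M$ and $\beta_K$. Let $\omega$ be the modulus of continuity. The middle inequality follows by cutting the segment from $w$ to $w'$ into pieces of length at most $y$.

For ReLU, let $\vartheta$ be the angle between $w$ and $w'$. Then $\|\phi_w-\phi_{w'}\|_{H_1}\le2|w-w'|+|w|\sqrt{\vartheta/\pi}$ and $|w|\vartheta\le\pi|w-w'|$, which gives $\omega$. For $k\ge2$ we have $\lambda_k=\mathrm{He}_{k-2}(0)/\sqrt{2\pi}$. So $a_k\asymp k^{-5/2}$ for even $k$, and $a_k=0$ for odd $k\ge3$. Homogeneity then gives $\beta_K$. ∎

Put $\Lambda_k(y)=y^{-k/2}\,\mathbb E[\sigma(\sqrt yG)\mathrm{He}_k(G)]$. Differentiating the Gaussian density shows that $\Lambda_k$ is smooth near $1$, with $\Lambda_k(1)=\lambda_k$ and $\Lambda_0'(1)=\lambda_2/2$. For a multi-index $\mathbf n$ of total degree $k$, the Hermite addition formula gives
$$\langle\phi_w,\mathrm{He}_{\mathbf n}\rangle=\Lambda_k(|w|^2)\,w^{\mathbf n},\qquad \langle\Pi_k\phi_w,\Pi_k\phi_{w'}\rangle=\Lambda_k(|w|^2)\Lambda_k(|w'|^2)\frac{(w^\top w')^k}{k!}. \tag{7}$$
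By Cauchy–Schwarz, it follows that
$$\sum_{k>K}k\,|\langle\Pi_k\phi_w,\Pi_k\phi_{w'}\rangle|\le\beta_K|\cos(w,w')|^K. \tag{8}$$

### A.2 Angles and Gram matrices

Assume Conditions 1–3, and choose coordinates in which $\Gamma$ is diagonal. Define
$$\Omega=\{\xi:\ \big||\tilde w|^2-1\big|\le r^{-1/4}\}.$$
Bernstein's inequality gives $\mathbb P(\Omega^c)\le2e^{-c\sqrt r}$. So $4m$ independent draws all lie in $\Omega$, and are not clipped, with probability tending to one.

Since $\sum_i\gamma_i=1$ and $\sum_i\gamma_i^2\le1/r$, we also have
$$1-\binom k2\frac1r\le k!\sum_{|S|=k}\gamma^S\le1. \tag{9}$$

**Lemma 6.** *(A) If $r$ is large and $K\ge16\log(4m)/\log r$, then $\mathbb E|\cos(w,w')|^K\le(4m)^{-3}$ for independent $w,w'$.*

*(B) With probability tending to one, the $L^2$ Gram matrix of $4m$ independent features is at least $bI$. Here $b=\min(1,a_D/2)$ under Condition 3(A), and $b=r^{-3c_*}$ under Condition 3(B).*

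*Proof.* (A) Given $w'$, the variable $\tilde w^\top w'/|w'|$ is centered Gaussian with variance at most $1/r$. Hence the expectation is at most $r^{-K/4}+Ce^{-c\sqrt r}$. The claim follows because $\log m\le r^{1/3}$ for large $r$.

(B) Under Condition 3(B), let $k$ be the smallest even integer allowed in part (A). Then $k\le r^{c_*}$ for large $r$. The Gram matrix dominates that of the functions $\Pi_k\phi_{w_i}$, whose entries are $a_k|w_i||w_j|\cos^k(w_i,w_j)$. By (A), $\sum_{i\ne j}\cos^k(w_i,w_j)=o_{\mathbb P}(1)$. Since $a_k\ge ck^{-5/2}$, the claim follows.

Under Condition 3(A), put $N=4m$ and $u_i=(\tilde w_i^S)_{|S|=D}$. Let $U$ be the Gram matrix of the $u_i$. Project the features onto the span of the $x^S$ with $|S|=D$. By (7), it suffices to prove that $\|U-I/D!\|_{op}=o_{\mathbb P}(1)$.

Each diagonal entry has mean $1/D!+O(1/r)$ by (9), and variance $O(1/r)$ by the Poincaré inequality. The matrix $\mathbb E[u_iu_i^\top]$ is diagonal with entries $\gamma^S\le r^{-D}$, so $\mathbb EU_{12}^2\le r^{-D}$. Since $N$ is polynomial in $r$, hypercontractivity with a large fixed moment gives
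$$\mathbb E\max_i|U_{ii}-1/D!|\to0,\qquad \mathbb E\max_{i\ne j}U_{ij}^2\le Cr^{-D+\eta/2}.$$

For the off-diagonal part $U^{\rm off}$ we use decoupling, as in Vershynin (2012). It equals four times the average, over all $\mathcal I\subseteq[N]$, of the zero-padded blocks $U_{\mathcal I,\mathcal I^c}$. Given $(u_j)_{j\notin\mathcal I}$, the rows of such a block are independent. For independent positive semidefinite matrices $Z_i$ of size at most $N$, Theorem 5.1 of Tropp (2016) implies
$$\mathbb E\Big\|\sum_iZ_i\Big\|_{op}\le2\Big\|\sum_i\mathbb EZ_i\Big\|_{op}+C\log(2N)\,\mathbb E\max_i\|Z_i\|_{op}.$$
Applying this to the outer products of the rows yields
$$\mathbb E\|U_{\mathcal I,\mathcal I^c}\|_{op}^2\le2Nr^{-D}\,\mathbb E\|U\|_{op}+CN\log(2N)\,r^{-D+\eta/2}.$$
Thus $y=\mathbb E\|U^{\rm off}\|_{op}$ satisfies $y^2\le o(1)(1+y)$, and so $y\to0$. ∎

### A.3 A resolvent estimate valid at every width

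In A.3 and A.4, norms and inner products are those of an arbitrary separable real Hilbert space $H$. Let $\xi$ be a standard Gaussian vector, and let $\phi=\phi(\xi)\in H$ be continuous, with
$$\|\phi\|\le M,\qquad \|\phi(\xi)-\phi(\xi')\|\le\delta+\delta'|\xi-\xi'|. \tag{10}$$
Let $\phi_1,\dots,\phi_m$ be independent copies, with $m\ge3$. For $\lambda>0$ and $\|g\|\le1$, put
$$\Sigma=\mathbb E[\phi\otimes\phi],\qquad \hat Q=\Big(I+\lambda^{-1}\sum_j\phi_j\otimes\phi_j\Big)^{-1},\qquad \hat f=(I-\hat Q)g.$$
The notation $X\lesssim Y$ means $X\le(2+M+\lambda+1/\lambda)^{C_0}Y$ for an absolute constant $C_0$. The constants in $O(\cdot)$ have the same form.

**Proposition 7.** *Equations (5) and (6), read in $H$, have unique bounded continuous solutions $h\ge\lambda$ and $p\ge0$. Put $\bar f=(I-Q_h)g$ and $\epsilon=\delta+\delta'/\sqrt{\log m}+m^{-1/12}$. For deterministic $\|g'\|\le1$ and $0\preceq A\preceq I$,*
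$$\mathbb E|\langle g',(\hat Q-Q_h)g\rangle|\lesssim\epsilon, \tag{11}$$
$$\mathbb E\Big|\langle\hat f,A\hat f\rangle-\langle\bar f,A\bar f\rangle-\mathbb E[p\langle Q_h\phi,AQ_h\phi\rangle]\Big|\lesssim\sqrt\epsilon. \tag{12}$$

*Proof.* *Step 1: The fixed point.* Let $V_h=m\mathbb E[\phi\otimes\phi/h]$ and $\mathcal Th=\lambda+\langle\phi,Q_h\phi\rangle$. The map $\log h\mapsto\log\mathcal Th$ is smooth on the space of bounded continuous functions. Its derivative is the positivity-preserving operator
$$\mathcal Ku(\xi)=\frac m{\mathcal Th(\xi)}\,\mathbb E_{\xi'}\Big[\frac{\langle\phi,Q_h\phi'\rangle^2}{h(\xi')}u(\xi')\Big].$$
Since $Q_hV_hQ_h=Q_h-Q_h^2\preceq Q_h$, we have $\mathcal K1\le M^2/(\lambda+M^2)$. The map is therefore a contraction in the supremum norm. It has a unique fixed point $h$, and $\lambda\le h\le\lambda+M^2$.

At this fixed point, $\mathcal K$ has a symmetric kernel and $\|(I-\mathcal K)^{-1}\|_{\infty\to\infty}\lesssim1$. Equation (6) reads $(I-\mathcal K)(hp)=m\langle\phi,Q_hg\rangle^2/h$. So $p$ exists, is unique, and satisfies $0\le p\lesssim m$.

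*Step 2: Leaving one feature out.* Let $\hat Q_-$ be the resolvent without $\phi_1$. Write $\phi=\phi_1$, $X=\langle\phi,\hat Q_-g\rangle$ and $\hat h=\lambda+\langle\phi,\hat Q_-\phi\rangle$. The Sherman–Morrison formula gives
$$\langle g,(\hat Q_--\hat Q)g\rangle=X^2/\hat h,\qquad \langle\phi,\hat Qg\rangle=\lambda X/\hat h. \tag{13}$$
Moreover, $\sum_j\langle\phi_j,\hat Qg\rangle^2=\lambda\langle g,(\hat Q-\hat Q^2)g\rangle\le\lambda$. By exchangeability,
$$\mathbb EX^2\lesssim1/m,\qquad \|\mathbb E\hat Q_--\mathbb E\hat Q\|_{op}\lesssim1/m. \tag{14}$$

Let $\mathbb E_1$ integrate over $\phi_1$ only, and put $\varsigma=\mathbb E_1X^2$. Let $\hat\Sigma_-$ be the average of $\phi_j\otimes\phi_j$ over $j\ge2$. The same deterministic bound, applied to $\hat Q_-$, gives
$$\varsigma\le\lambda/(m-1)+\|\hat\Sigma_--\Sigma\|_F.$$
Expanding the fourth moment of this centered average gives $\mathbb E\varsigma^4\lesssim m^{-2}$. By Hölder's inequality, $\mathbb E\varsigma^2\le(\mathbb E\varsigma)^{2/3}(\mathbb E\varsigma^4)^{1/3}\lesssim m^{-4/3}$.

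*Step 3: Concentration.* Condition on $\hat Q_-$ and define
$$Y(\xi)=\inf_{\xi'}\big(|X(\xi')|+\delta'|\xi-\xi'|\big).$$
Then $Y$ is $\delta'$-Lipschitz, and (10) gives $0\le Y\le|X|\le Y+\delta$. Hence $X^4\le4\delta^2X^2+16Y^4$. Jensen's inequality and the log-Sobolev inequality give
$$\mathbb E_1Y^4\,\log\frac{\mathbb E_1Y^4}{(\mathbb E_1Y^2)^2}\le\operatorname{Ent}(Y^4)\le8\delta'^2\,\mathbb E_1Y^2 .$$
So either $\mathbb E_1Y^4\le m^{1/6}\varsigma^2$ or $\mathbb E_1Y^4\le48\delta'^2\varsigma/\log m$. With Step 2, this proves $\mathbb EX^4\lesssim\epsilon^2/m$.

By Efron–Stein and (13), $\operatorname{Var}\langle g,\hat Qg\rangle\le m\mathbb E[X^4/\hat h^2]\lesssim\epsilon^2$. By (13) again, the same bound holds for $\hat Q_-$. Since $g$ was arbitrary, we also obtain $\operatorname{Var}(\hat h\mid\phi)\lesssim\epsilon^2$ for every value of $\phi$.

*Step 4: The mean.* Let $\tilde h=\mathbb E[\hat h\mid\phi]=\lambda+\langle\phi,(\mathbb E\hat Q_-)\phi\rangle$. By (13) and independence,
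$$g-\mathbb E\hat Qg=m\mathbb E[\phi X/\hat h],\qquad V_{\tilde h}\,\mathbb E\hat Q_-g=m\mathbb E[\phi X/\tilde h].$$
Consequently,
$$\langle g',(\mathbb E\hat Q_--Q_{\tilde h})g\rangle=\langle Q_{\tilde h}g',(\mathbb E\hat Q_--\mathbb E\hat Q)g\rangle+m\,\mathbb E\Big[\langle Q_{\tilde h}g',\phi\rangle X\frac{\hat h-\tilde h}{\hat h\tilde h}\Big].$$
We have $m\mathbb E\langle Q_{\tilde h}g',\phi\rangle^2\lesssim1$, because $Q_{\tilde h}V_{\tilde h}Q_{\tilde h}\preceq I$. Apply Cauchy–Schwarz to the last term, first given $\phi$ and then over $\phi$. With (14) and Step 3, this gives $\|\mathbb E\hat Q_--Q_{\tilde h}\|_{op}\lesssim\epsilon$.

It follows that $\|\tilde h-\mathcal T\tilde h\|_\infty\lesssim\epsilon$. By Step 1, $y:=\|\log(\tilde h/h)\|_\infty\lesssim\epsilon$. Each of $Q_h,Q_{\tilde h}$ dominates $e^{-y}$ times the other, so $\|Q_h-Q_{\tilde h}\|_{op}\le y$. Together with (14), Step 3 and polarization, this proves (11).

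*Step 5: Quadratic forms.* For $s\in[0,1]$, let $h_s$ be the fixed point for the features $(I+sA)^{-1/2}\phi$, which still satisfy (10). Put $P=I+sA+V_{h_s}$ and $Q=P^{-1}$, so that $h_s=\lambda+\langle\phi,Q\phi\rangle$. Define
$$\hat F(s)=\langle g,(\hat Q^{-1}+sA)^{-1}g\rangle,\qquad F(s)=\langle g,Qg\rangle.$$
By (11), $\mathbb E|\hat F(s)-F(s)|\lesssim\epsilon$. Also $|\hat F''|\le2$.

By the implicit function theorem, $\chi=\log h_s$ is smooth in $s$. Let $V[u]=m\mathbb E[u\,\phi\otimes\phi/h_s]$. Then $\dot P=A-V[\dot\chi]$ and $\ddot P=V[\dot\chi^2-\ddot\chi]$. Differentiating the fixed-point equation gives
$$(I-\mathcal K)\dot\chi=-\frac{\langle Q\phi,AQ\phi\rangle}{h_s},\qquad (I-\mathcal K)\ddot\chi=\frac{2\langle\phi,Q\dot PQ\dot PQ\phi\rangle}{h_s}-\dot\chi^2-\mathcal K\dot\chi^2 .$$
Since $\|Q^{1/2}V[u]Q^{1/2}\|_{op}\le\|u\|_\infty$, we obtain in turn $\|\dot\chi\|_\infty\lesssim1$, $\|\ddot\chi\|_\infty\lesssim1$ and $|F'|+|F''|\lesssim1$.

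A difference quotient with step $\sqrt\epsilon$ now yields $\mathbb E|\hat F'(0)-F'(0)|\lesssim\sqrt\epsilon$. (For $\epsilon>1$ this bound is immediate.) We have $-\hat F'(0)=\langle\hat Qg,A\hat Qg\rangle$. By the symmetry of $\mathcal K$ and (6),
$$-F'(0)=\langle Q_hg,(A-V[\dot\chi])Q_hg\rangle=\langle Q_hg,AQ_hg\rangle+\mathbb E[p\langle Q_h\phi,AQ_h\phi\rangle].$$
Expanding $\hat f=g-\hat Qg$ and using (11) for the cross term proves (12). ∎

### A.4 Reduction to a scalar equation

Let $t_\lambda>0$ be the unique solution of $\lambda t+\operatorname{tr}[t\Sigma(I+t\Sigma)^{-1}]=m$. Put $Q^\lambda=(I+t_\lambda\Sigma)^{-1}$, $\bar f_\lambda=(I-Q^\lambda)g$, and
$$\mathcal D_\lambda(A)=\langle\bar f_\lambda,A\bar f_\lambda\rangle+\langle\bar f_\lambda,g-\bar f_\lambda\rangle\,\frac{\mathbb E\langle Q^\lambda\phi,AQ^\lambda\phi\rangle}{\lambda+\mathbb E\|Q^\lambda\phi\|^2}.$$

**Proposition 8.** *Let $\epsilon_1=\delta+\delta'\sqrt{\log m}+m^{-1/12}$. For $g'$ and $A$ as in Proposition 7,*
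$$\mathbb E|\langle g',\hat f-\bar f_\lambda\rangle|+\mathbb E|\langle\hat f,A\hat f\rangle-\mathcal D_\lambda(A)|\lesssim\sqrt{\epsilon_1}.$$

*Proof.* We have $\epsilon\le\epsilon_1$, and we may assume $\epsilon_1\le1$. Let $a(\xi)=\langle\phi,A'\phi\rangle$ with $\|A'\|_{op}\le1$. By the infimum construction of Step 3, $a$ is within $2M\delta$ of a $2M\delta'$-Lipschitz function. Gaussian concentration gives
$$|a-\mathbb Ea|\lesssim\epsilon_1\quad\text{outside a set of probability }2m^{-2}. \tag{15}$$

Apply this to $h-\lambda$, and let $\bar h=\mathbb Eh$. For unit vectors $e,e'$, the resolvent identity gives
$$|\langle e,(Q_h-Q_{\bar h})e'\rangle|\le\frac m{\lambda^2}\,\mathbb E\big[|h-\bar h|\,|\langle\phi,Q_he\rangle|\,|\langle\phi,Q_{\bar h}e'\rangle|\big]\lesssim\epsilon_1+1/m.$$
Here we used Cauchy–Schwarz as in Step 4 on the good set, and boundedness on its complement.

Let $\Psi(y)=\lambda/y+\operatorname{tr}[\Sigma(y+m\Sigma)^{-1}]$. Since $\bar h=\lambda+\operatorname{tr}(\Sigma Q_h)$, we get $\Psi(\bar h)=1+O(\epsilon_1)$, while $\Psi(m/t_\lambda)=1$. Both points lie in $[\lambda,\lambda+M^2]$, and $\Psi'(y)\le-\lambda/y^2$. Hence $|\bar h-m/t_\lambda|\lesssim\epsilon_1$, and so $\|Q_h-Q^\lambda\|_{op}\lesssim\epsilon_1$.

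Next, divide (6) by $h$ and take expectations. Using $Q_hV_hQ_h=Q_h-Q_h^2$, we find
$$\mathbb E[p\,(\lambda+\|Q_h\phi\|^2)]=\langle\bar f,g-\bar f\rangle .$$
In particular $\mathbb Ep\lesssim1$. Since also $p\lesssim m$, (15) gives $\mathbb E[pa]=\mathbb Ep\,\mathbb Ea+O(\epsilon_1)$. Use this with $A'=Q_h^2$ to evaluate $\mathbb Ep$, and then with $A'=Q_hAQ_h$ in (12). Replacing $Q_h$ by $Q^\lambda$ in the result and in (11) finishes the proof. ∎

## B Proofs of main results

### B.1 Proof of Theorems 1(A) and 4: Arbitrary targets

Take $H=H_\mu$, so that $\hat f=f_{\lambda,\mu}$. By Lemma 5, for every $y>0$, (10) holds with $\delta=C\omega(y)$ and $\delta'=C\omega(y)/(y\sqrt r)$. In this subsection, $C$ depends only on $\sigma,R,\mu$.

Let $A_0$ be the operator with $\langle f,A_0f\rangle_\mu=\|f\|^2$. Then $0\preceq A_0\preceq I$, and
$$\varepsilon_{\rm test}(f)=\langle f,A_0f\rangle_\mu-2\langle f,g\rangle_\mu+1,\qquad \mu\,\mathfrak S(f)^2=\langle f,(I-A_0)f\rangle_\mu .$$
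Theorem 4(B) is now Proposition 7 with $y=(r\log m)^{-1/2}$.

We turn to Theorem 4(A). It contains Theorem 1(A), because $\|Qf_\star\|^2+v=\langle f_\star,Qf_\star\rangle$ when $\mu=0$. Take $y=\sqrt{\log m/r}$, so that
$$\epsilon_1\le C\omega\big(\sqrt{\log m/r}\big)+m^{-1/12}\to0.$$
We introduce an auxiliary ridge $\lambda\in(0,1]$ and a degree $K$ as in Lemma 6(A), and then remove both.

*Step 1: Removing the ridge from the network.* Gram matrices in $H_\mu$ dominate those in $L^2$. Let $\mathcal G$ be the event that the Gram matrix of the $m$ features is at least $bI$. By Lemma 6, $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, the singular value decomposition gives
$$\|f_{\lambda,\mu}-f_{0,\mu}\|_\mu\le\lambda/b,\qquad |z|^2\le1/b, \tag{16}$$
where $z$ is the coefficient vector of $f_{0,\mu}$.

*Step 2: Removing the ridge from the formula.* Let $\varkappa_1\ge\varkappa_2\ge\cdots$ be the eigenvalues of $\Sigma$. Project $4m$ independent features onto the orthogonal complement of its top $2m$ eigenvectors. This changes their Gram matrix by rank at most $2m$. By Lemma 6, the projected Gram matrix has trace at least $2mb$ with probability at least $1/2$. Its expected trace is $4m\sum_{i>2m}\varkappa_i$. Therefore
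$$\sum_{i>2m}\varkappa_i\ge b/4 .$$

In particular, $\Sigma$ has rank above $2m$, and (1) has a unique solution $t=t_0$. For any $\lambda\ge0$, at most $2m$ indices satisfy $t_\lambda\varkappa_i\ge1$. Hence
$$t_\lambda\le8m/b,\qquad \mathbb E\|Q^\lambda\phi\|_\mu^2=\sum_i\frac{\varkappa_i}{(1+t_\lambda\varkappa_i)^2}\ge\frac b{16}. \tag{17}$$
Differentiating the equation for $t_\lambda$ gives $\partial_\lambda\log t_\lambda=-(\lambda+\mathbb E\|Q^\lambda\phi\|_\mu^2)^{-1}$. Thus, for $0\preceq A\preceq I$,
$$\|Q^\lambda-Q\|_{op}\le16\lambda/b,\qquad |\mathcal D_\lambda(A)-\mathcal D_0(A)|\le C\lambda/b^2. \tag{18}$$

*Step 3: High degrees.* By (8) and (16), on $\mathcal G$,
$$\mathfrak S_{>K}(f_{0,\mu})^2\le\frac{\beta_K}b\Big(1+\sum_{i\ne j}|\cos(w_i,w_j)|^K\Big).$$
The bracket has mean at most $2$ by Lemma 6(A).

On the deterministic side, $(I-Q)f=\mathbb E[u\phi]$ for any $f\in H_\mu$, where $u=t\langle\phi,Qf\rangle_\mu$. By (17), $\mathbb Eu^2\le t\|f\|_\mu^2/4\le2m\|f\|_\mu^2/b$. By (8), Cauchy–Schwarz and Lemma 6(A),
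$$\mathfrak S_{>K}((I-Q)f)^2\le\beta_K\,\mathbb Eu^2\,\big(\mathbb E|\cos(w,w')|^{2K}\big)^{1/2}\le2\beta_K\|f\|_\mu^2/b .$$
Taking $f=g$ and $f=\phi_w$ gives
$$\mathfrak S_{>K}(\bar f)^2+\mathbb E\,\mathfrak S_{>K}(Q\phi)^2\le C\beta_K/b. \tag{19}$$

*Step 4: Conclusion.* The form $\sum_{k\le K}k\|\Pi_kf\|^2$ is given by an operator $0\preceq A\preceq KI$ on $H_\mu$. Apply Proposition 8 to $A/K$ and to $A_0$, and combine it with Steps 1–3. The error $\Delta$ in either formula of Theorem 4(A) satisfies
$$\mathbb E[1_{\mathcal G}|\Delta|]\le C\Big(K\lambda^{-C_1}\sqrt{\epsilon_1}+\frac{K\lambda+\beta_K}{b^2}\Big),$$
where $C_1$ is an absolute constant.

Under Condition 3(A), $b$ is constant and every large fixed $K$ is allowed. Let $r,m\to\infty$, then $\lambda\to0$, and finally $K\to\infty$.

Under Condition 3(B), we may assume $m\ge r$, since along a subsequence with $m<r$ Condition 3(A) holds with $D=2$. Then $\epsilon_1\le Cr^{-1/12}$. Choose $K=\lceil r^{14c_*}\rceil$ and $\lambda=r^{-21c_*}$. The bound becomes
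$$Cr^{(14+21C_1)c_*-1/24}+Cr^{-c_*},$$
which tends to zero for a sufficiently small absolute $c_*$. ∎

### B.2 Proof of Theorem 1(B): The scalars $t$ and $\nu$

From now on $\mu=0$ and Condition 3(A) holds. By (1) and (17), $m/t\in[b/8,M^2]$, so $t\asymp m$. By (17) and (19), $\nu=O(1)$.

Define $J:L^2\to L^2$ by $Ju=\mathbb E[u(\xi)\phi_w]$, so that $\Sigma=JJ^*$. Define $J_\circ$ in the same way from
$$\phi^\circ=\sum_S\lambda_{|S|}\tilde w^Sx^S.$$
Then $J_\circ J_\circ^*=\sum_S\pi_S\,x^S\otimes x^S$.

Fix $k$. By (7) and (9), each of $\mathbb E\|\Pi_k\phi_w\|^2$, $\mathbb E\|\Pi_k\phi^\circ\|^2$ and $\mathbb E\langle\Pi_k\phi_w,\Pi_k\phi^\circ\rangle$ tends to $a_k$; the contribution of $\Omega^c$ vanishes by Cauchy–Schwarz. For both families, degrees above $K$ contribute at most $\beta_K$ to the expected squared norm. Hence
$$\|J-J_\circ\|_F^2=\mathbb E\|\phi_w-\phi^\circ\|^2\to0.$$

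For any $t>0$, put $Q=(I+tJJ^*)^{-1}$ and $Q_\circ=(I+tJ_\circ J_\circ^*)^{-1}$. Then
$$QJ-Q_\circ J_\circ=Q(J-J_\circ)+tQ\big[(J_\circ-J)J_\circ^*+J(J_\circ-J)^*\big]Q_\circ J_\circ .$$
The operators $tJ_\circ^*Q_\circ J_\circ$, $\sqrt t\,QJ$ and $\sqrt t\,Q_\circ J_\circ$ have norm at most one. So, uniformly in $t$,
$$\|QJ-Q_\circ J_\circ\|_F\le3\|J-J_\circ\|_F\to0. \tag{20}$$

Let $\Psi(y)=\operatorname{tr}[\Sigma(y+m\Sigma)^{-1}]$, and define $\Psi_\circ$ likewise from $J_\circ$. By (20), $\Psi-\Psi_\circ\to0$ uniformly for $y$ bounded away from zero. Cauchy–Schwarz gives $(1/\Psi)'\ge1/\operatorname{tr}\Sigma\ge M^{-2}$. Since $\Psi(m/t)=1$, the equation $\Psi_\circ=1$ has a root within $o(1)$ of $m/t$. This root is $m/t_\circ$, so $t/t_\circ\to1$.

For $A\succeq0$, we have $\mathbb E\langle Q\phi,AQ\phi\rangle=\|A^{1/2}QJ\|_F^2$. By (20) and $t/t_\circ\to1$, the denominators of $\nu$ and $\nu_\circ$ differ by $o(1)$. So do their numerators when truncated at a fixed degree $K$. The remaining terms are $O(\beta_K)$ by (19) and (9), and the denominators are bounded below by (17). Letting $K\to\infty$ proves the claim. ∎

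### B.3 Proof of Theorem 2: Quadratic targets

We first give a way to compute $\bar f$.

**Lemma 9.** *Let $\mathcal E$ be a space of polynomials of bounded degree that contains $f_\star$. Let $J_0:\mathcal E\to\mathcal E$ be self-adjoint. Suppose that, uniformly in $e\in\mathcal E$,*
$$\|1_\Omega(J^*e-J_0e)\|\le o(1)\|J_0e\|.$$
*Then, with $e_0=(I+tJ_0^2)^{-1}f_\star$, we have $\|\bar f-(f_\star-e_0)\|_{H_1}\to0$.*

*Proof.* On $\Omega\times\Omega$, the kernel of $J$ is $\sigma(\xi^\top\Gamma^{1/2}x)$, which is symmetric. Since $c_1R^2<1$, the kernel is bounded in $L^{2+c}$ for some $c>0$. Hölder's inequality gives $\|J-J^*\|_F\le Ce^{-c\sqrt r}$.

On $\Omega^c$, use the pointwise bound $|J^*e|\le M\|e\|$, and hypercontractivity for $J_0e$. We obtain
$$\|(J^*-J_0)e\|+\|(J-J_0)e\|\le o(1)\|J_0e\|+Ce^{-c\sqrt r}\|e\| .$$
Now
$$e_0-Qf_\star=tQJ(J^*-J_0)e_0+tQ(J-J_0)J_0e_0 .$$
The quantities $\sqrt t\|QJ\|_{op}$, $\sqrt t\|J_0e_0\|$ and $t\|J_0^2e_0\|$ are at most one, and $t$ is polynomial in $r$. So the right side tends to zero in $L^2$. Convergence in $H_1$ follows from (19), because $f_\star-e_0$ has bounded degree. ∎

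*Part (A).* Let $\mathcal E$ consist of the polynomials $e=y+x^\top Zx-\operatorname{tr}Z$ with $Z$ symmetric. We write $e=(y,Z)$, so that $\|e\|^2=y^2+2\|Z\|_F^2$. By (7),
$$J^*e=y\,\Lambda_0(|w|^2)+\Lambda_2(|w|^2)\,w^\top Zw.$$
Define the self-adjoint operator
$$J_0e=\frac{\lambda_2}2\,y\,(|\tilde w|^2-1)+\lambda_2\,\tilde w^\top Z\tilde w=\lambda_2\big(\operatorname{tr}(Z\Gamma),\,Z'\big),\qquad Z'=\Gamma^{1/2}Z\Gamma^{1/2}+\frac y2\Gamma.$$
Since $\lambda_0=0$ and $\lambda_2\ne0$, the two terms of $J^*e$ agree on $\Omega$ with the two terms of $J_0e$, up to factors $1+o(1)$.

It remains to rule out cancellation between these terms. We have $y=2(\operatorname{tr}Z'-\operatorname{tr}(Z\Gamma))$, so $|y|\le C\sqrt d\,\|J_0e\|$. As $\|\Gamma\|_F^2=O(1/d)$, the first term has norm $O(|y|\,\|\Gamma\|_F)=O(\|J_0e\|)$. The same bound then holds for the second term, and Lemma 9 applies.

The equation $(I+tJ_0^2)(y,Z)=(0,B)$ reads
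$$y+t_2\Big(\operatorname{tr}(Z\Gamma^2)+\frac y2\|\Gamma\|_F^2\Big)=0,\qquad Z+t_2\Big(\Gamma Z\Gamma+\frac y2\Gamma^2+\frac12\operatorname{tr}(Z\Gamma)\Gamma\Big)=B.$$
Eliminating $y$ gives $Z=(I+\mathcal M)^{-1}B$. Moreover,
$$|y|\le2\|Z\|_F\|\Gamma\|_{op}/\|\Gamma\|_F=O(d^{-1/2}).$$
Thus $\bar f=(0,\bar B)+o(1)$ in $H_1$. Part (A) follows from Theorem 1, since $2\|B\|_F^2=1$ and $\mathfrak S(f_\star)^2=2$.

*Part (B).* The first and third terms of $\mathcal M$ have operator norm at most $t_2\|\Gamma\|_{op}^2=O(m/d^2)$. Therefore $\bar B=s\operatorname{tr}(B\Gamma)\Gamma/\|\Gamma\|_F^2+o(1)$, which gives the formulas. If $m\gg d$, then $s\to1$.

*Part (C).* The bounds above give $|y|\le C\sqrt d\,\|J_0e\|$ and $\|\Gamma^{1/2}Z\Gamma^{1/2}\|_F\le C\|J_0e\|$. If $\Gamma\succeq cI_d/d$, it follows that $\|e\|\le Cd\,\|J_0e\|$. Hence $\|e_0\|\le Cd/\sqrt t\to0$. ∎

**Recovering the proportional formula.** Suppose $m/d\to\rho$, and the spectral distribution of $d\Gamma$ converges to $\mathcal P$. Let $W$ have rows $w_j$. By Silverstein and Bai (1995), the limit $\psi$ of $\operatorname{tr}(yI+y'WW^\top)^{-1}/d$ solves
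$$\rho=y\psi+\int\frac{y'u\psi}{1+y'u\psi}\,\mathcal P(du).$$
The constant $\psi_1$ of Dohmatob and Bietti is the value at $(y,y')=(\sum_{k\ge2}a_k,\lambda_1^2)$. There the equation is the limit of the first equation in (2), divided by $d$. So $t/d\to\psi_1$.

Their $\psi_2$ is minus the derivative of $\psi$ in the direction $(\sum_{k\ge2}ka_k,\lambda_1^2)$. Differentiating the equation and comparing with (2) gives $\nu\to\psi_2/\psi_1$. With $\kappa=\lambda_2^2d\|\Gamma\|_F^2/2$, part (B) becomes
$$\varepsilon_{\rm rob}(f_{\rm RF})=\frac{\alpha^2\kappa\,(2\kappa\psi_1^2+\psi_2)}{2(1+\kappa\psi_1)^2}+o_{\mathbb P}(1),$$
which is their formula.

### B.4 Proof of Theorem 3: Comparison with the teacher

*Part (A).* Let $\mathcal E$ be the span of the $x^S$ with $|S|=\ell$. By (7), $J^*e=\Lambda_\ell(|w|^2)\,e(w)$. Lemma 9 applies with $J_0x^S=\lambda_\ell\sqrt{\gamma^S}\,x^S$, and gives the stated form of $\bar f$. In particular, $\mathfrak S(\bar f)^2=\ell\|\bar f\|^2+o(1)$. Since $\mathfrak S(f_\star)^2=\ell$, Theorem 1 yields (3).

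*Part (B).* Let $\mathcal E$ be the space of homogeneous harmonic polynomials of degree $\ell$. The operator $e^{-\nabla^2/2}$ sends monomials to Hermite polynomials and fixes each element of $\mathcal E$. So (7) again gives $J^*e=\Lambda_\ell(|w|^2)\,e(w)$, and Lemma 9 applies with $J_0=\lambda_\ell d^{-\ell/2}I$.

We have $t\asymp d^\ell$. Pass to a subsequence along which $t\lambda_\ell^2d^{-\ell}\to s/(1-s)$ for some $s\in(0,1)$. Then $\bar f=sf_\star+o(1)$ in $H_1$, and $v\to s(1-s)$.

In (2), there are $\binom dk$ sets of size $k$, each with $\pi_S=\lambda_k^2d^{-k}$. Divide the first equation by $d^\ell/\ell!$ and use dominated convergence. The degrees below, equal to and above $\ell$ contribute $0$, $s$ and $\zeta s/(1-s)$. This identifies $s$ uniquely, so the whole sequence converges. The same splitting in the second equation gives
$$\nu\to\frac{\ell(1-s)^2+\bar k\zeta}{(1-s)^2+\zeta}.$$
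By Theorem 1, $\varepsilon_{\rm test}=1-s+o_{\mathbb P}(1)$ and $\varepsilon_{\rm rob}=s^2+\nu s(1-s)/\ell+o_{\mathbb P}(1)$. This is (4).

*Part (C).* The second limit in (4), minus one, equals
$$(1-s)\Big[\frac{\bar k-\ell}\ell\cdot\frac{\zeta s}{\zeta+(1-s)^2}-1\Big].$$
As $\theta$ increases from $0$ to $\infty$, both $s$ and $\zeta s/(\zeta+(1-s)^2)$ increase strictly from $0$ to $1$. This proves the criterion.

For ReLU and even $k\ge2$, we have $(k+1)(k+2)a_{k+2}=(k-1)^2a_k$. For even $k\ge4$, it follows that
$$k(k-1)a_k-(k+2)(k+1)a_{k+2}=(k-1)a_k,\qquad ka_k-(k+2)a_{k+2}=\frac{3k-1}{k+1}a_k\ge2a_k .$$
Sum over even $k\ge n:=\ell+2$, using $k^2a_k\to0$. This gives $\sum_{k>\ell}(k-1)a_k=n(n-1)a_n$ and $\sum_{k>\ell}a_k\le na_n/2$. Hence $\bar k-1\ge2(n-1)=2\ell+2$. ∎
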